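# A Short Proof that Incremental Learning Is Weaker than Conservative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner reads positive examples one at a time and has only restricted access to those already read. Lange and Zeugmann proved that, for indexable concept classes, iterative, feed-back, and bounded example memory learners can all be simulated by learners that are both set-driven and conservative, and that the converse fails. Their proof uses separate simulations for feed-back and for example memory. It then invokes a theorem from another paper to obtain conservativeness.

We give a direct, self-contained proof for all three models at once. On a finite set of examples, an incremental learner is a finite automaton until it changes its mind. This yields a hypothesis space in which a one-line rule is set-driven, conservative, and successful. One textbook class shows that all the inclusions are proper.

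**Key words:** Inductive inference, Incremental learning, Conservative learning, Locking sequences

## 1. INTRODUCTION

A child acquires a language without keeping a transcript of everything it has heard. In Gold's [9] model of learning in the limit, by contrast, the learner may consult all past examples whenever it forms a hypothesis. Several models withdraw this privilege. An *iterative* learner sees only its last hypothesis and the current example (cf. Wiehagen [17]). A *bounded example memory* learner may also keep $k$ examples (cf. Fulk *et al.* [8]). A *feed-back* learner may instead ask, in each step, whether one element of its choice has occurred before.

Lange and Zeugmann [14] compared these models with *conservative* learners, which give up a hypothesis only when the data contradict it. Their main theorem [14, Theorem 5] states the proper inclusions

$$IT\subset CONSV,\qquad FB\subset CONSV,\qquad \bigcup_{k\in\mathbb N}BEM_k\subset CONSV .$$

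Moreover, the simulating learner can be made *set-driven*, i.e., dependent only on the set of examples seen. We reprove this statement in full (cf. Theorem 4).

The known proof has two stages. The first builds a set-driven learner. This is done once for feed-back and once for example memory, each time with separate arguments for finite and infinite targets [14, Theorems 2 and 3]. The second stage imports the theorem that set-driven learners can be made conservative [15], which requires a construction of its own. The closest other work is that of Kinber and Stephan [11]. For recursively enumerable hypotheses, they equate learning with limited long term memory with set-driven learning, and then make set-driven learners conservative. Berger *et al.* [2, Theorem 4] give a very short version of the first stage for iterative learners, but it does not provide conservativeness.

Our proof has one stage. We cut off each concept at the point where a candidate locking sequence stops working, and list the resulting sets as $g_0,g_1,\ldots$. The new learner outputs

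> the least $j$ such that $g_j$ contains the data and the data contain every element of $g_j$ up to $j$.

There is no intermediate learner, and the simulation distinguishes neither between the three models nor between finite and infinite targets. No result from the literature is assumed.

Several ingredients are inherited. Locking sequences are due to Blum and Blum [4], and finite tell-tale sets to Angluin [1]. Computable tell-tales, and their enlargement for the purposes of set-driven learning, go back to Lange and Zeugmann [13, 15]. The link between limited memory and set-drivenness is that of [11]. Cutting off a hypothesis when a mind change is found is also an established technique (cf., e.g., [3, 7, 12]). The simplification comes from applying the cut directly to the incremental learner, with an *exact* test for locking. Every set listed then has a known tell-tale, whether or not the cut occurs.

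Section 2 fixes the definitions. Subsection 3.1 contains the simulation, and Subsection 3.2 completes the main theorem by showing that the inclusions are proper. There we apply the fooling arguments of [14] to a single class from the textbook [10]. Subsection 3.3, which the main theorem does not need, recovers the comparisons among the incremental models. Section 4 contains concluding remarks.

## 2. FORMALIZING THE LEARNING MODELS

Let $\mathbb N=\{0,1,2,\ldots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. Proper inclusion is written $\subset$. For $D\subseteq\mathbb N$ put $D[n]=D\cap\{0,\ldots,n\}$, and let $D^*$ be the set of finite sequences over $D$. The letter $\sigma$ always denotes a non-empty finite sequence, $\sigma^+$ its set of entries, and $|\sigma|$ its length. Concatenation is written as juxtaposition.

A ***concept*** is a non-empty set $c\subseteq\mathbb N$. A ***text*** for $c$ is an infinite sequence with range $c$. A class $\mathcal C$ of concepts is ***indexable*** if it has an enumeration $c_0,c_1,\ldots$ for which "$x\in c_i$" is decidable in $x$ and $i$. A ***hypothesis space*** is any such uniformly decidable sequence $\mathcal H=(h_j)_{j\in\mathbb N}$. It may contain sets outside the target class.

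Working over $\mathbb N$ loses no generality. An infinite recursively enumerable domain can be effectively identified with $\mathbb N$, and over a finite domain it suffices to conjecture the data seen. If the given hypotheses extend beyond the domain, we intersect them with it. Correct hypotheses are unaffected, and it does no harm if others become empty.

An ***inductive inference machine*** (IIM) is a partial computable map $M$ from finite sequences to $\mathbb N$.

DEFINITION 1 (Gold [9]). *$M$ **learns** $\mathcal C$ with respect to $\mathcal H$ if, for every $c\in\mathcal C$ and every text for $c$, the values of $M$ on the non-empty initial segments are defined and are eventually equal to one number $j$ with $h_j=c$.*

Thus $M(\sigma)$ is defined whenever $\sigma^+$ is contained in a concept of $\mathcal C$. We do not assume that $M$ halts elsewhere. (General IIMs in [14] may skip outputs. This is immaterial here, since incremental learners may not, and the learners we construct do not.)

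DEFINITION 2 (Angluin [1]; Wexler and Culicover [16]). *Let $M$ learn $\mathcal C$ with respect to $\mathcal H$, and consider sequences drawn from concepts of $\mathcal C$.*

(1) *$M$ is **conservative** if $(\sigma\tau)^+\subseteq h_{M(\sigma)}$ implies $M(\sigma\tau)=M(\sigma)$.*

(2) *$M$ is **set-driven** if $M(\sigma)$ depends only on $\sigma^+$.*

DEFINITION 3 (cf. [8, 14, 17]). *In each of the following models, the first output is computed from the first example.*

(1) *An **iterative** learner computes $M(\sigma x)$ from $M(\sigma)$ and $x$.*

(2) *A learner with **example memory bounded by $k$** maintains a set $S(\sigma)\subseteq\sigma^+$ of at most $k$ elements. It computes $M(\sigma x)$ and $S(\sigma x)\subseteq S(\sigma)\cup\{x\}$ from $M(\sigma)$, $S(\sigma)$, and $x$.*

(3) *A **feed-back** learner computes a query $q$ from $M(\sigma)$ and $x$. It then computes $M(\sigma x)$ from $M(\sigma)$, $x$, and the truth value of "$q\in\sigma^+$."*

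We write $IT$, $BEM_k$, $FB$, and $CONSV$ for the collections of indexable classes learnable in the respective way with respect to some hypothesis space. For $s\text{-}CONSV$, the learner must be both set-driven and conservative. Clearly, $IT=BEM_0\subseteq FB$ and $s\text{-}CONSV\subseteq CONSV$. The memory $S(\sigma)$ is not required to converge.

The simulation uses only one feature of these models. Put $S(\sigma)=\emptyset$ for iterative and feed-back learners, and call

$$\bigl(M(\sigma),\,S(\sigma),\,\sigma^+\bigr)$$

the ***state*** after $\sigma$. In all three models, $S(\sigma)\subseteq\sigma^+$, and the state after $\sigma x$ is determined by $x$ and the state after $\sigma$. We call any learner with these two properties ***incremental***.

## 3. RESULTS

### 3.1. *On Simulating Incremental Learners*

We define locking for arbitrary sets, not only for target concepts.

DEFINITION 4. *Let $M$ learn $\mathcal C$ with respect to $\mathcal H$. A sequence $\sigma$ **locks** a set $D\subseteq\mathbb N$ if*

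$$\sigma^+\subseteq D\subseteq h_{M(\sigma)}\qquad\text{and}\qquad M(\sigma\tau)=M(\sigma)\ \text{ for all }\tau\in D^*,$$

*all these values being defined.*

The first two assertions below are classical (cf. [1, 4]).

LEMMA 1. *Let $M$ learn $\mathcal C$ with respect to $\mathcal H$.*

(1) *Every $c\in\mathcal C$ is locked by some sequence.*

(2) *If $\sigma$ locks $D$, $c\in\mathcal C$, and $\sigma^+\subseteq c\subseteq D$, then $c=D$.*

(3) *If $M$ is incremental, there is an algorithm which, given $\sigma$ and a finite subset $D$ of some concept of $\mathcal C$, decides whether $\sigma$ locks $D$.*

*Proof.* (1) Suppose every $\sigma\in c^*$ has an extension in $c^*$ with a different hypothesis. Alternately appending the next entry of a fixed text for $c$ and passing to such an extension gives a text for $c$ on which $M$ does not converge. Hence some $\sigma\in c^*$ has no such extension. On a text for $c$ beginning with $\sigma$, the learner converges to $M(\sigma)$. So $h_{M(\sigma)}=c$, and $\sigma$ locks $c$.

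(2) Again, $M$ converges to $M(\sigma)$ on a text for $c$ beginning with $\sigma$. Therefore $c\subseteq D\subseteq h_{M(\sigma)}=c$.

(3) First check that $\sigma^+\subseteq D$. If so, $M(\sigma\tau)$ is defined for all $\tau\in D^*$, and we can check that $D\subseteq h_{M(\sigma)}$.

Suppose $\tau\in D^*$ is a shortest sequence with $M(\sigma\tau)\ne M(\sigma)$. The states after $\sigma\rho$, for the proper prefixes $\rho$ of $\tau$, are pairwise distinct. Otherwise we could shorten $\tau$ by deleting the part between two equal states. Each of these states has the form $(M(\sigma),S,T)$ with $S\subseteq T\subseteq D$. Hence $|\tau|\le 3^{\mathrm{card}(D)}$, and only finitely many $\tau$ need to be tested. ∎

THEOREM 2. *Every indexable class learned by an incremental learner belongs to $s\text{-}CONSV$.*

*Proof.* Let the incremental learner $M$ learn $\mathcal C=\{c_0,c_1,\ldots\}$. Effectively list as $(L_j,\sigma_j)_{j\in\mathbb N}$ all pairs whose first component is $\emptyset$ or some $c_i$, given by its index, and whose second component is a non-empty finite sequence. Padding the list with copies of $(\emptyset,(0))$, we arrange that $\max\sigma_j^+\le j$. Define

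$$g_j=\sigma_j^+\ \cup\ \bigcup\bigl\{L_j[n]\ \bigm|\ n\in\mathbb N,\ \sigma_j\text{ locks }L_j[n]\bigr\}.$$

*Claim 1. $\mathcal G=(g_j)_{j\in\mathbb N}$ is a hypothesis space containing every non-empty finite set and every $c\in\mathcal C$.*

Given $j$ and $x$, let $m=\max(\sigma_j^+\cup\{x\})$. If $\sigma_j$ locks a set $L_j[n]$ containing $x$, then $\sigma_j^+\subseteq L_j[m]\subseteq L_j[n]$, so it also locks $L_j[m]$. Thus

$$x\in g_j\iff x\in\sigma_j^+\ \text{ or }\ \bigl(x\in L_j\text{ and }\sigma_j\text{ locks }L_j[m]\bigr),$$

which is decidable by Lemma 1(3). The pair $(\emptyset,\sigma)$ yields the set $\sigma^+$. For $c\in\mathcal C$, Lemma 1(1) provides a $\sigma$ that locks $c$. It locks $c[n]$ for all $n\ge\max\sigma^+$, so the pair $(c,\sigma)$ yields $c$. This proves Claim 1.

Say that $j$ ***fits*** a set $D$ if

$$g_j[j]\subseteq D\subseteq g_j .$$

**IIM $N$:** "If $D$ is the set of examples seen so far, output the least $j$ that fits $D$."

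Fitting is decidable for finite $D$, and the search terminates because $D$ occurs in $\mathcal G$. By its definition, $N$ is set-driven.

*Claim 2. $N$ is conservative.*

Let $j=N(D)$ and $D\subseteq D'\subseteq g_j$, with $D'$ finite. Then $j$ fits $D'$, so $\ell=N(D')\le j$. Now

$$g_\ell[\ell]\subseteq D'[\ell]\subseteq g_j[j]\subseteq D\subseteq D'\subseteq g_\ell .$$

Hence $\ell$ fits $D$, and $\ell=j$ by the minimality of $j$.

*Claim 3. $N$ learns $\mathcal C$ with respect to $\mathcal G$.*

Fix a text for $c\in\mathcal C$. An index $j$ that fits $c$ fits the data from some point on, since $g_j[j]$ is finite. An index that does not fit $c$ fails to fit the data from some point on: either an element of $g_j[j]$ never appears, or an element outside $g_j$ does. By Claim 1, some index fits $c$. Hence $N$ converges to the least such index $j$, and

$$\sigma_j^+\subseteq g_j[j]\subseteq c\subseteq g_j .$$

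If $g_j=\sigma_j^+$, this gives $g_j=c$. Otherwise $g_j$ is the union of a non-empty chain of sets locked by $\sigma_j$. Every finite sequence over $g_j$ lies within one of these sets, so $\sigma_j$ locks $g_j$. Lemma 1(2) now gives $g_j=c$. ∎

### 3.2. *On What Incremental Learners Forget*

Once a learner is locked, its hypothesis records nothing further. The next lemma isolates the two consequences of this that underlie the separations in [14]. For a finite set $E$, let $\sigma E$ denote $\sigma$ followed by the elements of $E$ in increasing order.

LEMMA 3. *Let $M$ learn $\mathcal C$, let $\sigma$ lock an infinite $c\in\mathcal C$, and let $U=\{x\in c\mid x>\max\sigma^+\}$.*

(1) *If $M$ has example memory bounded by $k$, there are distinct $(k+1)$-element sets $E,E'\subseteq U$ such that $M$ behaves identically after $\sigma E$ and after $\sigma E'$ on every continuation.*

(2) *If $M$ is a feed-back learner and $\sigma^+\cup\{y\}\in\mathcal C$, then $\sigma^+\cup\{x,y\}\notin\mathcal C$ for some $x\in U$.*

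*Proof.* (1) There are $\binom{n}{k+1}$ ways to choose $E$ among the first $n$ elements of $U$. After $\sigma E$ the hypothesis is always $M(\sigma)$, and the memory is one of at most $(n+|\sigma|+1)^k$ sets. For large $n$, two choices give the same hypothesis and the same memory.

(2) On the text $\sigma yyy\ldots$ the learner converges, so it makes only finitely many different queries. Choose $x\in U\setminus\{y\}$ that is never queried. We claim that $M(\sigma xy^n)=M(\sigma y^n)$ for all $n$. For $n=0$ this holds because $\sigma$ locks $c$. If it holds for $n$, both runs make the same query on reading the next $y$. That query is not $x$, so they receive the same answer and produce the same hypothesis.

Thus, on a text for $\sigma^+\cup\{x,y\}$, the learner converges to an index of the smaller set $\sigma^+\cup\{y\}$. Hence the larger set is not in $\mathcal C$. ∎

We can now prove the main theorem.

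THEOREM 4 (Lange and Zeugmann [14]). *Each of $IT$, $FB$, and $\bigcup_{k\in\mathbb N}BEM_k$ is properly contained in $s\text{-}CONSV$, and hence in $CONSV$.*

*Proof.* The inclusions follow from Theorem 2. Let $\mathcal K$ be the indexable class consisting of $\mathbb N^+$ and all finite sets containing $0$. Conjecture $\mathbb N^+$ until $0$ appears, and from then on the set of examples seen, using one fixed index for each set. This learner shows that $\mathcal K\in s\text{-}CONSV$.

Now let $M$ be any learner for $\mathcal K$, and let $\sigma$ lock $\mathbb N^+$. If $M$ had example memory bounded by some $k$, then by Lemma 3(1) it would have the same limit on $\sigma E000\ldots$ and $\sigma E'000\ldots$. These are texts for different members of $\mathcal K$, a contradiction. If $M$ were a feed-back learner, Lemma 3(2) with $y=0$ would give a finite set that contains $0$ but is not in $\mathcal K$. Thus $\mathcal K$ belongs to none of the three collections. ∎

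### 3.3. *On the Relative Strength of the Models*

Lemma 3 also yields Theorems 6 and 10 of [14]. The witnesses below are recodings or slight variants of those used there.

THEOREM 5 (cf. [8, 14]).

(1) *$BEM_k\subset BEM_{k+1}$ for all $k\in\mathbb N$.*

(2) *$BEM_1\setminus FB\ne\emptyset$.*

(3) *$FB\setminus\bigcup_{k\in\mathbb N}BEM_k\ne\emptyset$.*

*In particular, $IT\subset FB$, and $FB$ is incomparable with $BEM_k$ for every $k\ge1$.*

*Proof.* Let $A$ be the set of even numbers. Effectively code each non-empty finite $F\subseteq A$ by an odd number $y_F$. For $r\ge1$, let $\mathcal C_r$ be the indexable class consisting of $A$ and all sets $F\cup E\cup\{y_F\}$, where $E$ is a set of at most $r$ even numbers greater than $\max F$.

To learn $\mathcal C_r$, conjecture $A$ and store the $r$ largest examples until an odd number $y_F$ appears. At that moment the memory $S$ contains all elements of $E$ seen so far. Conjecture $F\cup S\cup\{y_F\}$ by its canonical index, and add every later example to this finite set. Hence $\mathcal C_r\in BEM_r$.

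For the lower bounds, take a sequence $\sigma$ locking $A$ for a supposed learner, and put $y=y_{\sigma^+}$. Lemma 3(1), with the continuation $yyy\ldots$, shows that $\mathcal C_{k+1}\notin BEM_k$. Lemma 3(2) shows that $\mathcal C_1\notin FB$. This proves (1) and (2).

For (3), consider the class of all sets $\mathbb N\setminus\{i\}$. A feed-back learner starts with $i=0$, always queries its current $i$, and increments it when the answer is positive. It converges to the missing number.

Suppose a learner with example memory bounded by $k$ learns this class. Apply Lemma 3(1) with $c=\mathbb N^+$, choose $x\in E\setminus E'$ and $x'\in E'\setminus E$, and let $t$ be a text for $\mathbb N\setminus\{x,x'\}$. The learner has the same limit on $\sigma Et$ and $\sigma E't$. These are texts for $\mathbb N\setminus\{x'\}$ and $\mathbb N\setminus\{x\}$, respectively, a contradiction. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

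The simulation uses incrementality only once, to decide locking on finite sets. Theorem 2 therefore also covers learners with several queries per step (cf. [6]), learners combining queries with memory, and learners storing an arbitrary finite *set* of examples.

A set-driven learner is itself incremental in our sense. So we have also reproved that set-driven learners can be made conservative, which is the step that [14] imports from [15].

It follows as well that unbounded example memory has exactly the power of $s\text{-}CONSV$, in agreement with its known equivalence to set-driven learning (cf. [5, 11]). Conservative learning is strictly weaker than learning in the limit [13]. The side remark $BEM_*=LIM$ in [14] should therefore be read with the memory as a sequence rather than a set.

The simulation changes the hypothesis space, and some change is unavoidable by [14, Theorem 1]. It also makes no attempt at efficiency, since the locking test allows for exponentially many states. It would be useful to know under which conditions an incremental learner with polynomial update time has an equally efficient set-driven and conservative counterpart.
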